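# Oblivious Rounding for Linear-plus-Submodular Objectives in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

On a matroid, the sum of a linear reward and a monotone submodular bonus can be maximized efficiently with a loss on the bonus alone. We prove such a guarantee for finite-horizon *Markov decision processes* (MDPs), through a rounding that sees neither function. Given an occupancy measure, we compute in polynomial time one policy with exactly that occupancy and logarithmic memory. Up to an inverse-polynomial additive error, it is within a polylogarithmic factor of *every* history-dependent policy with the same occupancy, for *all* monotone submodular functions at once. This yields what is, to our knowledge, the first polynomial-time polylogarithmic approximation for submodular MDPs with stochastic transitions. It also yields a $\sqrt T$ approximate-regret bound against adversarial submodular rewards under semi-bandit feedback.

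## 1. Introduction

An optimistic algorithm for combinatorial semi-bandits maximizes an index $L+F$, where $L$ is a linear reward estimate and $F$ is an exploration bonus. Perrault, Perchet and Valko (2019) showed that standard bonuses are submodular. They also noticed that an ordinary approximation is not enough, since a loss on $L$ leads to linear regret. What is needed is an action $S$ with

$$L(S)+\kappa F(S)\ \ge\ L(O)+F(O)\qquad\text{for every action }O, \tag{1}$$

and they obtained a constant $\kappa$ on matroids.

Paths in an acyclic graph form another basic action set. With random transitions they become episodic MDPs, where submodular objectives model coverage and information gathering. The expectation of $L$ depends on a policy only through its *occupancy measure*, the vector of probabilities of playing each state–action pair. The expectation of $F$ depends on correlations along the whole trajectory. This raises two questions. *Can the correlations be chosen well without knowing $F$?* And *can (1) be achieved efficiently against history-dependent policies?*

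**Our contributions.** We answer both questions positively, with a polylogarithmic $\kappa$.

- Every occupancy measure is realized by an efficiently computable policy that is nearly best possible for all monotone submodular functions simultaneously (Theorem 2).
- Guarantee (1) holds in expectation in every MDP, up to an additive error that does not depend on $L$ (Theorem 3).
- The same comparison can be achieved online, with adversarial rewards and semi-bandit feedback (Theorem 4).
- Submodular MDPs with $n$ state–action pairs have a polynomial-time $O(\log^{13/2}n)$-approximation, with no additive error and no condition on the transitions (Theorem 5).

**Related work.** On matroids, swap rounding preserves marginals and is oblivious to $F$, with factor $e/(e-1)$ (Călinescu et al., 2011; Chekuri et al., 2010).

With deterministic transitions, maximizing $F$ is a form of *submodular orienteering*. Chekuri and Pál (2005) gave a logarithmic factor in quasi-polynomial time. In polynomial time, the factor has recently dropped to $n^{\gamma}$ for any $\gamma>0$ (Rohwedder and Zenklusen, 2026), then to $2^{O(\sqrt{\log n\log\log n})}$ (Rohwedder, 2026), and then to a logarithm (arXiv:2612.31745). For offline deterministic instances, that last factor is better than ours.

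Stochastic transitions were studied by Wang et al. (2020) and Prajapat et al. (2024). The closest work is that of Rohwedder and Zenklusen (2026), whose linear programming method extends to MDPs. Its polynomial-time factor is a small power of the instance size, and we know of no better earlier bound.

Our proofs borrow several tools. Adding memory to speed up a Markov chain is known as *lifting* (Chen et al., 1999). Combining random projections with a matrix game follows Khandekar et al. (2009) and Arora and Kale (2007), and we solve the game by the method of Blackwell (1956). The second-moment argument on a random subtree comes from Garg et al. (2000). The learning algorithm is log-barrier mirror ascent (Wei and Luo, 2018) over occupancy measures (Zimin and Neu, 2013).

## 2. Background

### 2.1 Episodic MDPs

The states are arranged in layers $V_0=\{s_0\},V_1,\dots,V_m=\{s_m\}$, with $m\ge2$. An *arm* is a state–action pair, and the arms are numbered by $[n]$. Arm $i$ is available at state $s(i)$ and leads to the next layer according to a known distribution $P(\cdot\mid i)$. Every state is reachable, and every nonterminal state has an arm. Let $V=V_1\cup\dots\cup V_{m-1}$, so that $m,|V|\le n$.

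A *policy* $\nu$ may be randomized and may use the entire history. It plays a random set $A$ of $m$ arms, and its occupancy is $x^\nu_i=\mathbb P_\nu(i\in A)$. For $y\in\mathbb R^n$, let

$$\mathrm{in}_y(v)=\sum_i y_iP(v\mid i),\qquad \mathrm{out}_y(v)=\sum_{i:\,s(i)=v}y_i,\qquad \partial y=(\mathrm{in}_y(v)-\mathrm{out}_y(v))_{v\in V}.$$

The occupancies form the polytope $\mathcal X=\{x\ge0:\ \mathrm{out}_x(s_0)=1,\ \partial x=0\}$.

Functions on $V$ are always extended by zero to $s_0$ and $s_m$. The *drift* of $g\in\mathbb R^V$ is $Dg(i)=\sum_vP(v\mid i)g(v)-g(s(i))$. It satisfies

$$\sum_i y_i\,Dg(i)=g^{\mathsf T}\partial y. \tag{2}$$

A *bonus* is a non-decreasing submodular function $F$ on subsets of $[n]$, with $F(\emptyset)=0$ and, after scaling, $F([n])\le1$. We write $F(i\mid B)=F(B\cup\{i\})-F(B)$ and $\mathbb E_\nu F=\mathbb E_\nu F(A)$. A linear function $L$ is identified with its coefficient vector.

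Running times are expected times and count operations on reals. Eigendecompositions, linear programs and mirror steps are treated as polynomial-time primitives.

### 2.2 Lower Bounds

A constant factor is out of reach even for deterministic transitions, unless NP has quasi-polynomial Las Vegas algorithms (Chekuri and Pál, 2005; Prajapat et al., 2024). The next proposition, proved in Appendix A, gives two limits on rounding.

**Proposition 1.**

(a) *Memory is necessary.* There are an MDP, a policy $\nu$ and a bonus $F$ such that $\mathbb E_\nu F=1$, while the Markov policy with the same occupancy gets $O(m^{-1/2})$.

(b) *Oblivious rounding fails for matchings.* There are a bipartite multigraph with $n$ edges and a fractional perfect matching $x$ with the following property. For every distribution $\pi$ on perfect matchings with marginals $x$, some bonus $F$ and some distribution $\nu$ on perfect matchings with marginals $x$ satisfy $\mathbb E_\nu F=1/2$ and $\mathbb E_\pi F=O(n^{-1/3})$.

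## 3. Sufficiency of Occupancy Measures

Throughout this section, $x\in\mathcal X$ is fixed.

### 3.1 A Generic Switching Policy

A *mode* is a vector $y$ with $0\le y\le x/2$. It need not conserve flow. Given modes $y^1,\dots,y^M$, put $z^k=y^k/M$ and $z^0=x-\sum_{k\ge1}z^k\ge x/2$. Algorithm 1 remembers only an index $k\in\{0,\dots,M\}$.

> **Algorithm 1: Switching policy, on arrival at a nonterminal state $v$**
>
> 1. If $v\neq s_0$ and the current index is $k\ge1$, keep it with probability $\min\{1,\mathrm{out}_{z^k}(v)/\mathrm{in}_{z^k}(v)\}$. In all other cases, *reset*.
> 2. On a reset, draw a new index. Index $0$ has weight $\mathrm{out}_{z^0}(v)$, and index $k\ge1$ has weight $(\mathrm{out}_{z^k}(v)-\mathrm{in}_{z^k}(v))^+$.
> 3. With the resulting index $k$, play an available arm $i$ with probability proportional to $z^k_i$.

For $U\subset V$, let $\rho(U)$ be the probability that the policy resets at some state of $U$.

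A mode $y$ transports the agent from one reset to the next. Inject mass $(\mathrm{out}_y(u)-\mathrm{in}_y(u))^+$ at each nonterminal state $u$. Move it by steps 3 and 1, with $y$ in place of $z^k$, until it resets or reaches $s_m$. Let $q_y(u,v)$ be the mass that starts at $u$ and stops at $v$, and define

$$\mathcal E_y(h)=\sum_{u,v}q_y(u,v)\,(h(u)-h(v))^2,\qquad h\in\mathbb R^V.$$

We identify quadratic forms with symmetric matrices. The matrix $\mathcal E_y$ is computed by dynamic programming.

**Lemma 1.**

(a) Algorithm 1 has occupancy $x$. The probability $p_i$ that it resets at $s(i)$ and then plays $i$ is at least $x_i/2$.

(b) Every mode satisfies $\operatorname{tr}\mathcal E_y\le n$, and $\mathcal E_y(h)\ge2\lambda\,h^{\mathsf T}\partial y-\lambda^2\|\partial y\|_1$ for all $h$ and $\lambda$.

(c) For every $U\subset V$, some $h\in[0,1]^V$ equals $1$ on $U$ and satisfies $\frac1M\sum_k\mathcal E_{y^k}(h)\le2\rho(U)$.

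By (c), modes with large energy force the policy to visit every set often. We next bound how often a competitor can do so.

### 3.2 Visiting Every Set of States

For $U\subset V$, consider the linear program

$$c(U)=\min\Big\{\sum_ix_i(Dg(i))^+\ :\ g\in[0,1]^V,\ g=1\text{ on }U\Big\}.$$

Let $a_U=(Dg)^+\in\mathbb R^n$ for a minimizer $g$, with $a_\emptyset=0$. Thus $c(U)=a_U^{\mathsf T}x$.

**Lemma 2.**

(a) Every policy $\nu$, whatever its occupancy, visits $U$ with probability at most $a_U^{\mathsf T}x^\nu$.

(b) $c(U)\le\sum_{v\in U}\mathrm{out}_x(v)$.

(c) If $g\ge0$ on $V$ and $g\ge1$ on $U$, then $c(U)\le\sum_ix_i(-Dg(i))^+$.

Lemmas 1 and 2 are proved in Appendix B.

Call a positive semidefinite form $Q$ a *certificate* if $Q(h)\ge c(U)$ for all $U$ and all $h$ with $h\ge1$ on $U$. Averages of certificates are certificates. We look for modes whose average energy dominates one. The key step, proved in Appendix C, achieves this against any single test matrix.

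**Lemma 3.** For $\eta\in(0,1/2]$, there is $K=O(\log^{7/2}(n/\eta))$, $K\ge 1$, with the following property. Given $X\succ0$ with $\operatorname{tr}X\le1$, one can compute in time $\mathrm{poly}(n/\eta)$ a certificate $Q$ and a mode $y$ such that

$$\langle X,Q\rangle\le K\langle X,\mathcal E_y\rangle+\eta.$$

Algorithm 2 calls this lemma repeatedly. Here $S_+$ is the positive semidefinite part of a symmetric matrix $S$.

> **Algorithm 2: Choosing the modes**
>
> Set $S^0=0$ and $M=\lceil25n^4/\eta^4\rceil$. For $k=1,\dots,M$:
>
> 1. Let $Z=S^{k-1}_+$ and $X=\frac{Z}{2\operatorname{tr}Z}+\frac{\eta}{2n}I$, omitting the first term if $Z=0$.
> 2. Obtain $(Q^k,y^k)$ from Lemma 3.
> 3. Set $S^k=S^{k-1}+Q^k-K\mathcal E_{y^k}-3K\eta I$.
>
> Output the switching policy with modes $y^1,\dots,y^M$.

**Theorem 1.** The policy output by Algorithm 2 satisfies $c(U)\le2K\rho(U)+4Kn\eta$ for every $U\subset V$.

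The proof is in Appendix D.

### 3.3 Submodular Functions

Theorem 1 and Lemma 2 already handle coverage functions. Because the policy forgets its past at every reset, the guarantee extends to all bonuses. Let $r=\lceil\log_2m\rceil$.

**Theorem 2 (oblivious rounding).** Given $x\in\mathcal X$ and $\varepsilon\in(0,1/2]$, one can compute in time $\mathrm{poly}(n/\varepsilon)$ a policy $\pi$ with occupancy $x$ and $O(\log(n/\varepsilon))$ bits of memory such that

$$\mathbb E_\nu F\le\kappa\,\mathbb E_\pi F+\varepsilon,\qquad \kappa=O\big(\log^2m\,\log^{9/2}(n/\varepsilon)\big),$$

for every bonus $F$ and every policy $\nu$ with occupancy $x$.

Suppose moreover that $x>0$. From one episode of $\pi$ and the marginal gains of $F$ along it, one can compute in time $\mathrm{poly}(n/\varepsilon)$ a vector $\hat\ell\ge0$, with mean $\ell$, such that:

(a) $\mathbb E_\nu F\le\ell^{\mathsf T}x^\nu$ for every policy $\nu$, whatever its occupancy;

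(b) $\ell^{\mathsf T}x\le\kappa\,\mathbb E_\pi F+\varepsilon$;

(c) $\hat\ell^{\mathsf T}x\le32mr^2$ always.

The proof is in Appendix E. By (a) and (b), $\ell$ is a global linear upper bound on the expected bonus that is nearly tight at $x$. This is what allows us to optimize over $x$.

## 4. Efficient Algorithms for MDPs

All our algorithms use the same loop, with the divergence $\mathcal D(u,x)=\sum_i(u_i/x_i-1-\ln(u_i/x_i))$.

> **Algorithm 3: Mirror ascent with oblivious rounding**
>
> Input: a vector $\theta$, a step size $\alpha$, a number of episodes $T$, an accuracy $\varepsilon$.
>
> Let $x_1$ maximize $\theta^{\mathsf T}x+\sum_i\ln x_i$ over $\mathcal X$. For $\tau=1,\dots,T$:
>
> 1. Round $x_\tau$ to a policy $\pi_\tau$ by Theorem 2, and run one episode.
> 2. Form an estimated gain vector $\hat f_\tau$.
> 3. Let $x_{\tau+1}$ maximize $\alpha(\theta+\hat f_\tau)^{\mathsf T}x-\mathcal D(x,x_\tau)$ over $\mathcal X$.

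### 4.1 Planning with a Bonus

For a known $L$ and a value oracle for $F$, take $\theta=L$ and $\hat f_\tau=\hat\ell_\tau$. Simulate the episodes, and return $\pi_\tau$ for a uniformly random $\tau$.

**Theorem 3.** For every linear $L$ and every bonus $F$, this procedure runs in time $\mathrm{poly}(n/\varepsilon)$ for suitable $\alpha$ and $T$, and its output satisfies

$$\mathbb E[L(A)+\kappa F(A)]\ \ge\ \max_\nu\mathbb E_\nu[L(A)+F(A)]-2\varepsilon.$$

The expectation includes the randomness of the algorithm.

This is the form of (1) that optimism uses. Suppose the true linear reward $L^\star$ satisfies $|L^\star(A)-L(A)|\le F(A)$ on every trajectory. Then the expected suboptimality of the output for $L^\star$ is at most $(\kappa+1)\,\mathbb EF(A)+2\varepsilon$.

### 4.2 Submodular Semi-Bandits

An adversary fixes linear rewards $L_\tau\in[-1,1]^n$ and bonuses $F_\tau$ for $\tau\le T$. For each arm it plays, the agent observes only its linear reward and its marginal gain over the earlier arms of the episode. Take $\theta=0$ and $\hat f_{\tau,i}=\hat\ell_{\tau,i}+L_{\tau,i}\mathbb 1\{i\in A_\tau\}/x_{\tau,i}$.

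**Theorem 4.** For $T\ge2$, a suitable $\alpha$, and every policy $\nu$,

$$\sum_{\tau=1}^T\mathbb E_\nu[L_\tau(A)+F_\tau(A)]-\mathbb E\sum_{\tau=1}^T\big[L_\tau(A_\tau)+\kappa F_\tau(A_\tau)\big]\le\varepsilon T+O\big(m\log^2m\,\sqrt{nT\log T}\big).$$

With $\varepsilon=1/T$, the factor $\kappa$ is polylogarithmic in $nT$ and the running time is polynomial in $nT$. Theorems 3 and 4 are proved in Appendix F.

### 4.3 Submodular MDPs

Some valuable arms may be reachable only with exponentially small probability. An additive error can then exceed the optimum. When $L=0$, we remove it by applying Theorem 2 separately at each scale of probabilities.

**Theorem 5.** There is a randomized polynomial-time algorithm that, given any MDP and a value oracle for a bonus $F$, outputs a policy of expected value $\Omega(\log^{-13/2}n)\cdot\max_\nu\mathbb E_\nu F$.

The proof is in Appendix G.

## 5. Discussion

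Up to polylogarithmic factors, choosing a policy for a submodular objective reduces to choosing its occupancy measure, as it does for a linear objective. Three limitations remain. The exponent of the logarithm is probably not tight. The transitions are assumed known. Finally, the running time is a large polynomial in $1/\varepsilon$, so Theorem 4 does not meet the stricter standard of Perrault et al. (2019), who require time per round polylogarithmic in the number of rounds.

## References

- Arora, S. and Kale, S. A combinatorial, primal-dual approach to semidefinite programs. STOC, 2007.
- Blackwell, D. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- Călinescu, G., Chekuri, C., Pál, M. and Vondrák, J. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
- Chekuri, C. and Pál, M. A recursive greedy algorithm for walks in directed graphs. FOCS, 2005.
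- Chekuri, C., Vondrák, J. and Zenklusen, R. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS, 2010.
- Chen, F., Lovász, L. and Pak, I. Lifting Markov chains to speed up mixing. STOC, 1999.
- Garg, N., Konjevod, G. and Ravi, R. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms*, 2000.
- *Group Steiner Tree and Directed Submodular Orienteering.* arXiv:2612.31745, 2026.
- Khandekar, R., Rao, S. and Vazirani, U. Graph partitioning using single commodity flows. *J. ACM*, 2009.
- Perrault, P., Perchet, V. and Valko, M. Exploiting structure of uncertainty for efficient matroid semi-bandits. ICML, 2019.
- Prajapat, M., Mutný, M., Zeilinger, M. and Krause, A. Submodular reinforcement learning. ICLR, 2024.
- Rohwedder, L. Approximating submodular orienteering via rooted subgraph decomposition. arXiv:2611.03212, 2026.
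- Rohwedder, L. and Zenklusen, R. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.
- Wang, R., Zhang, H., Chaplot, D. S., Garagić, D. and Salakhutdinov, R. Planning with submodular objective functions. arXiv preprint, 2020.
- Wei, C.-Y. and Luo, H. More adaptive algorithms for adversarial bandits. COLT, 2018.
- Zimin, A. and Neu, G. Online learning in episodic Markovian decision processes by relative entropy policy search. NIPS, 2013.

## A. Proof of Proposition 1

(a) Let each inner layer be a copy of $\mathbb Z_{m-1}$. The first arm leads to a uniform position, and each inner state has two arms, $+1$ and $-1$. Let $F$ indicate that an arm is played at position $0$. The policy that draws one sign and repeats it gets value $1$. The Markov policy with the same occupancy is a simple random walk. Its expected range is $O(\sqrt m)$, so it visits $0$ with probability $O(m^{-1/2})$.

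(b) Sets of vertex-disjoint cycles in a digraph correspond to perfect matchings of a bipartite graph: split each vertex into two copies, joined by an extra edge.

Take vertices $0,\dots,N^2$ and $\gamma=1/(2N^2)$. From $t-1$ to $t$, put $N$ arcs with distinct colors in $[N]$. Add an uncolored arc from $t$ to $t-1$. All these arcs have mass $\gamma$. Finally, add an uncolored arc from $N^2$ to $0$ with mass $(N-1)\gamma$. Then $n=\Theta(N^3)$, and every cycle either has length two or uses the last arc.

For a color $b$, let $\nu_b$ select at most one cycle. It gives probability $\gamma$ to each 2-cycle of color $b$ and to each monochromatic long cycle of another color. It has the stated marginals, and contains color $b$ with probability $1/2$.

Under any $\pi$ with these marginals, a long cycle occurs with probability $(N-1)\gamma$, and the expected number of 2-cycles is $N^2\gamma$. Some color therefore occurs with probability at most $2N\gamma=1/N$. Let $F$ indicate that color. ∎

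## B. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (a) We show by induction on layers that arm $i$ is played with index $k$ with probability $z_i^k$. The probability of a reset at $v\in V$ is then

$$\mathrm{in}_{z^0}(v)+\sum_{k\ge1}\big(\mathrm{in}_{z^k}(v)-\mathrm{out}_{z^k}(v)\big)^+.$$

Since $\partial x=0$, this equals the total weight in step 2. At $s_0$, both quantities equal $1$. Hence mass $\mathrm{out}_{z^k}(v)$ leaves $v$ with index $k$, which completes the induction. Index $0$ is always freshly drawn, so $p_i\ge z_i^0\ge x_i/2$.

(b) The total mass of $q_y$ is at most $\sum_iy_i\le m/2$, which bounds the trace. By the same induction, mass $(\partial y(v))^+$ stops at $v\in V$, and mass $(-\partial y(v))^+$ starts there. Therefore

$$\sum_{u,v}q_y(u,v)(h(v)-h(u))=h^{\mathsf T}\partial y,$$

and the pairs other than $(s_0,s_m)$ have total mass at most $\|\partial y\|_1$. The pair $(s_0,s_m)$ contributes nothing to this sum or to the energy. Apply $t^2\ge2\lambda t-\lambda^2$ to the other pairs.

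(c) Count $s_m$ as a final reset, and let $q(u,v)$ be the probability that $u$ and $v$ are consecutive resets. The resets form a Markov chain, and $q\ge\frac1M\sum_kq_{y^k}$.

For $v\in V$, let $h(v)$ be the probability of a reset in $U$, at $v$ or later, given a reset at $v$. If $v$ is never a reset, put $h(v)=\mathbb 1\{v\in U\}$. Since $q$ conserves flow on $V$ and $h$ vanishes at both ends,

$$\sum_{u,v}q(u,v)(h(u)-h(v))^2=2\sum_{u\in V}h(u)\sum_vq(u,v)(h(u)-h(v)).$$

For $u\notin U$, the inner sum is zero. For $u\in U$, it is the probability that $u$ is the last reset in $U$. The right side thus equals $2\rho(U)$. ∎

**Proof of Lemma 2.** (a) Stop at the first visit to $U$, or at $s_m$. The expected value of the minimizer $g$ at that time is at least the probability of the visit. It also equals the expected sum of the drifts of the arms played before stopping, which is at most $a_U^{\mathsf T}x^\nu$.

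(b) Take $g=\mathbb 1_U$, for which $(Dg(i))^+\le P(U\mid i)$.

(c) By Jensen's inequality, the drift of $\min\{g,1\}$ is at most $(Dg)^+$. By (2), $\sum_ix_i(Dg(i))^+=\sum_ix_i(-Dg(i))^+$. ∎

## C. Proof of Lemma 3

Set

$$\delta=(\eta/n)^{10},\quad d=\lceil\log_2(n/\delta)\rceil,\quad\beta=\sqrt{2\ln(72n^4/\delta)},\quad K=9d^2\beta^3,\quad\sigma_j=2^{-j}.$$

Since $n/\eta\ge4$, we have $18d^2\delta\le\eta$. Let $\mathbf h(v)$ be row $v$ of $X^{1/2}$, so that $\|\mathbf h(v)\|\le1$. Unmarked norms are Euclidean, and $D$ and $\partial$ act coordinatewise on vector-valued functions.

**Step 1: smoothing at each scale.** For $1\le j<d$, consider the bilinear game

$$\min_{\mathbf g:\ \|\mathbf g(v)-\mathbf h(v)\|\le\sigma_j\ \forall v\in V}\quad\max_{\boldsymbol\xi:\ \|\boldsymbol\xi_i\|\le1\ \forall i}\quad\sum_ix_i\langle\boldsymbol\xi_i,D\mathbf g(i)\rangle.$$

Compute a pair $(\mathbf g_j,\boldsymbol\xi)$ with duality gap at most $\delta$, and put $\mathbf b=\partial\big((x_i\boldsymbol\xi_i)_i\big)$. By (2),

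$$B_j:=\sum_ix_i\|D\mathbf g_j(i)\|\le\sum_{v\in V}\langle\mathbf b(v),\mathbf h(v)\rangle-\sigma_j\sum_{v\in V}\|\mathbf b(v)\|+\delta. \tag{3}$$

Also set $\mathbf g_0=0$ and $\mathbf g_d=\mathbf h$, with $B_0$ and $B_d$ defined in the same way. Then $B_0=0$ and $\sigma_dB_d\le2m\sigma_d\le2\delta$.

**Step 2: the primal solutions give a certificate.** Let $\boldsymbol\varphi_j=\mathbf g_j-\mathbf g_{j-1}$ for $1\le j\le d$. Then $\|\boldsymbol\varphi_j(v)\|\le3\sigma_j$.

Write any $h\in\mathbb R^V$ as $h=X^{1/2}u$, and set $\varphi_j=\langle u,\boldsymbol\varphi_j\rangle$. Since $h=\sum_j\varphi_j$, the function $g=d\sum_j\varphi_j^2$ is at least $h^2$. Convexity gives

$$D(\varphi_j^2)(i)\ge2\varphi_j(s(i))\,D\varphi_j(i).$$

If $h\ge1$ on $U$, Lemma 2(c) therefore yields

$$c(U)\le2d\sum_{j,i}x_i\,\big|\langle u,\boldsymbol\varphi_j(s(i))\rangle\big|\,\big|\langle u,D\boldsymbol\varphi_j(i)\rangle\big|.$$

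For nonzero vectors $\mathbf a,\mathbf a'$,

$$2|\langle u,\mathbf a\rangle\langle u,\mathbf a'\rangle|\le\frac{\|\mathbf a'\|}{\|\mathbf a\|}\langle u,\mathbf a\rangle^2+\frac{\|\mathbf a\|}{\|\mathbf a'\|}\langle u,\mathbf a'\rangle^2.$$

The right side is a positive semidefinite form in $u$, with trace $2\|\mathbf a\|\|\mathbf a'\|$. Summing these forms gives $c(U)\le u^{\mathsf T}Ru$, where $R\succeq0$ depends on neither $h$ nor $U$. Thus $Q=X^{-1/2}RX^{-1/2}$ is a certificate, and

$$\langle X,Q\rangle=\operatorname{tr}R\le2d\sum_{j=1}^d3\sigma_j(B_j+B_{j-1})\le9d^2\max_j\sigma_jB_j. \tag{4}$$

**Step 3: a dual solution gives a mode.** Choose $j\in\{1,\dots,d-1\}$ maximizing $\sigma_jB_j$, with its $\boldsymbol\xi$ and $\mathbf b$. Draw $\gamma$ uniformly from $\{-1,1\}^V$, and put

$$h=\langle\gamma,\mathbf h\rangle,\qquad b=\langle\gamma,\mathbf b\rangle,\qquad Y=h^{\mathsf T}b-\sigma_j\|b\|_1.$$

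By (3), $\mathbb EY\ge B_j-\delta$. Since $\sum_v\|\mathbf b(v)\|\le2m$, we have $|Y|\le4n^2$. Hence $Y\ge B_j-2\delta$ with probability at least $\delta/(9n^2)$.

Consider the vectors $\boldsymbol\xi_i$ and the differences $\mathbf h(u)-\mathbf h(v)$ over unordered pairs of states. There are at most $2n^2$ of them. By Hoeffding's inequality, except with probability $\delta/(18n^2)$, each such vector $\mathbf a$ satisfies $|\langle\gamma,\mathbf a\rangle|\le\beta\|\mathbf a\|$. Resample $\gamma$ until these bounds hold and $Y\ge B_j-2\delta$. This takes polynomially many trials in expectation.

Now define

$$y_i=\frac{x_i}{4}\Big(1+\frac{\langle\gamma,\boldsymbol\xi_i\rangle}{\beta}\Big).$$

This is a mode, and $\partial y=b/(4\beta)$. Lemma 1(b) with $\lambda=2\sigma_j$ gives

$$\frac{\sigma_jY}{\beta}\le\mathcal E_y(h)\le\beta^2\sum_{u,v}q_y(u,v)\|\mathbf h(u)-\mathbf h(v)\|^2=\beta^2\langle X,\mathcal E_y\rangle.$$

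Therefore $\sigma_jB_j\le\beta^3\langle X,\mathcal E_y\rangle+2\delta$. The same bound holds for $\sigma_dB_d$. Substituting into (4) proves the lemma. ∎

## D. Proof of Theorem 1

Consider iteration $k$, and let $G=Q^k-K\mathcal E_{y^k}$ and $G'=G-3K\eta I$. Lemmas 3 and 1(b) give

$$\frac{\eta}{2n}\operatorname{tr}Q^k\le\langle X,Q^k\rangle\le Kn+\eta,$$

so $\|G'\|_{\rm F}\le5Kn^2/\eta$. From $\langle X,G\rangle\le\eta$ and $\operatorname{tr}G\ge-Kn$, we get $\langle Z,G\rangle\le3K\eta\operatorname{tr}Z$. That is, $\langle Z,G'\rangle\le0$.

The norm $\|S_+\|_{\rm F}$ is the distance from $S$ to the negative semidefinite cone. Hence

$$\|S^k_+\|_{\rm F}^2\le\|Z+G'\|_{\rm F}^2\le\|S^{k-1}_+\|_{\rm F}^2+25K^2n^4/\eta^2.$$

By the choice of $M$, it follows that $S^M/M\preceq K\eta I$, or equivalently

$$\frac1M\sum_kQ^k\preceq\frac KM\sum_k\mathcal E_{y^k}+4K\eta I.$$

The left side is a certificate. Evaluating both sides at the function $h$ of Lemma 1(c) gives $c(U)\le2K\rho(U)+4Kn\eta$. ∎

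## E. Proof of Theorem 2

Delete the arms with $x_i=0$ and the states that become unreachable. No policy with occupancy $x$ uses them. We may thus assume $x>0$, and the first claim then follows from (a) and (b).

Let $\pi$ be the output of Algorithm 2 with $\eta=(\varepsilon/n)^C$, for a large absolute constant $C$. Its index takes $\mathrm{poly}(n/\varepsilon)$ values. Unless indicated otherwise, probabilities refer to $\pi$.

**Histories.** The *status* $\omega_t$ at step $t<m$ consists of the current state, together with either the index kept there or a symbol indicating a reset. Given $\omega_t$, the future is independent of the past.

A *history* of length $t$ is a positive-probability value of $H_t=(\omega_0,i_0,\dots,i_{t-1},\omega_t)$. As an argument of $F$, it stands for its set of arms. For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit set to zero. The *parent* of a history $H$ of length $t$ is its prefix $H^-$ of length $t^-$. This makes the histories a tree of depth at most $r$. Put $\Delta(H)=F(H)-F(H^-)$, with $\Delta=0$ at the root. Each step belongs to at most $r$ intervals $[t^-,t)$, so

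$$\sum_{t=1}^{m-1}\Delta(H_t)\le rF(A). \tag{5}$$

**The estimator.** Let $\omega$ be a status at a step $t\ge1$, with probability $\pi(\omega)>0$. For $v$ in layers $t,\dots,m-1$, define

$$\phi_\omega(v)=\mathbb P(\omega_t=\omega\mid\text{reset at }v),$$

and set $\phi_\omega(v)=0$ elsewhere. Let

$$U_{\omega,\lambda}=\{v:\phi_\omega(v)>\lambda\},\qquad a_\omega=\int_0^\infty a_{U_{\omega,\lambda}}\,d\lambda.$$

The integral is a sum of at most $n$ terms. From one episode, compute

$$\hat\ell=4(r+1)\Bigg[2\sum_{t:\ \text{reset at step }t}\frac{F(i_t\mid H_t)}{p_{i_t}}\,\mathbf e_{i_t}+\sum_{t=1}^{m-1}\frac{\Delta(H_t)}{\pi(\omega_t)}\,a_{\omega_t}\Bigg],$$

where $\mathbf e_i$ is the $i$-th unit vector. Its mean is

$$\ell=4(r+1)\Big[2w+\sum_\omega W_\omega a_\omega\Big].$$

Here $w_i=\mathbb E[F(i\mid H_t)\mid\text{reset at }s(i)]$ and $W_\omega=\mathbb E[\Delta(H_t)\mid\omega_t=\omega]$, with $t$ the corresponding step.

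**Proof of (a).** Fix any trajectory, with states $v_0,\dots,v_{m-1}$ and arms $O=\{o_0,\dots,o_{m-1}\}$. For a history $H$ and $|H|\le t<m$, let

$$\phi_H(t)=\mathbb P(H_{|H|}=H\mid\text{reset at }v_t),\qquad\psi(H)=\max_{|H|\le t<m}\phi_H(t).$$

Then $\psi=1$ at the root and $\psi(H)\le\psi(H^-)$. Discard histories with $\psi=0$.

Grow a random subtree $\mathcal T$ from the root, keeping each child $H$ of a kept node independently with probability $\psi(H)/\psi(H^-)$. Then $H\in\mathcal T$ with probability $\psi(H)$. Until (6), expectations refer to $\mathcal T$. Let $B$ be the set of all arms in the kept histories. Submodularity gives $F(B)\le\sum_{H\in\mathcal T}\Delta(H)$.

For each $t$, put

$$Z_t=\sum_{H\in\mathcal T,\ |H|=t}\frac{\phi_H(t)}{\psi(H)},$$

so that $\mathbb EZ_t=1$. Two histories $H,H'$ with lowest common ancestor $J$ are both kept with probability $\psi(H)\psi(H')/\psi(J)$. Grouping pairs by $J$ gives

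$$\mathbb EZ_t^2\le\sum_J\frac{\phi_J(t)^2}{\psi(J)}\le\sum_J\phi_J(t)\le r+1,$$

because $J$ has one of the at most $r+1$ lengths $t,t^-,\dots,0$. By the Paley–Zygmund inequality, $Z_t\ge1/2$ with probability at least $1/(4(r+1))$.

Let $O'=\{o_t:Z_t\ge1/2\}$. Submodularity gives the two bounds

$$F(O')\ge\sum_{t:\,Z_t\ge1/2}F(o_t\mid o_0,\dots,o_{t-1})$$

and

$$F(O')\le F(B)+2\sum_tZ_tF(o_t\mid B)\le F(B)+2\sum_t\sum_{H\in\mathcal T,\,|H|=t}\frac{\phi_H(t)}{\psi(H)}F(o_t\mid H).$$

Taking expectations,

$$\frac{F(O)}{4(r+1)}\le\sum_H\psi(H)\Delta(H)+2\sum_tw_{o_t}. \tag{6}$$

If a history $H$ other than the root ends with status $\omega$, the Markov property gives $\phi_H(t)=\mathbb P(H\mid\omega)\,\phi_\omega(v_t)$. The first sum in (6) therefore equals $\sum_\omega W_\omega\max_t\phi_\omega(v_t)$.

Now draw the trajectory from $\nu$. Integrating Lemma 2(a) over the sets $U_{\omega,\lambda}$ gives $\mathbb E_\nu\max_t\phi_\omega(v_t)\le a_\omega^{\mathsf T}x^\nu$. This proves (a).

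**Proof of (b).** Condition on the last reset in $U_{\omega,\lambda}$ being at $v$. Given a reset at $v$, this event depends only on the future. So $\omega$ has conditional probability $\phi_\omega(v)>\lambda$, and it follows that

$$\rho(U_{\omega,\lambda})\le\pi(\omega)/\lambda.$$

Let $\Phi_\omega=\sum_v\phi_\omega(v)$. The set $U_{\omega,\lambda}$ is empty for $\lambda\ge\Phi_\omega$, and $\sum_\omega\Phi_\omega\le n^2$. Integrate Theorem 1 over $\lambda$, using $\rho\le1$ for $\lambda\le\eta\Phi_\omega$:

$$a_\omega^{\mathsf T}x\le2K\ln(1/\eta)\,\pi(\omega)+5Kn\eta\,\Phi_\omega.$$

Lemma 1(a) gives $w^{\mathsf T}x\le2\mathbb E_\pi F$. Inequality (5) gives $\sum_\omega\pi(\omega)W_\omega\le r\,\mathbb E_\pi F$. Since $W_\omega\le1$,

$$\ell^{\mathsf T}x\le4(r+1)\big(4+2Kr\ln(1/\eta)\big)\,\mathbb E_\pi F+20(r+1)Kn^3\eta.$$

The first coefficient is $\kappa$. The last term is at most $\varepsilon$ when $C$ is large enough.

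**Proof of (c).** By Lemmas 2(b) and 1(a),

$$a_\omega^{\mathsf T}x\le\sum_v\mathrm{out}_x(v)\phi_\omega(v)\le2\sum_{v\in V}\mathbb P(\omega,\ \text{reset at }v)\le2m\,\pi(\omega).$$

With (5) and $p_i\ge x_i/2$, this gives $\hat\ell^{\mathsf T}x\le4(r+1)(4+2mr)\le32mr^2$. ∎

## F. Proofs of Theorems 3 and 4

We first record the standard analysis of Algorithm 3. All its iterates are positive.

**Lemma 4.** Suppose $\sum_ix_{\tau,i}|\hat f_{\tau,i}|\le G$ for all $\tau$, and $\alpha G\le1/2$. Then $\theta^{\mathsf T}x\le\theta^{\mathsf T}x_1+n$ on $\mathcal X$. Moreover, for $x^\star\in\mathcal X$ and $u=(1-1/T)x^\star+x_1/T$,

$$\sum_\tau(\theta+\hat f_\tau)^{\mathsf T}(u-x_\tau)\le\frac{n\ln T+\theta^{\mathsf T}(x_1-u)}{\alpha}+\alpha G^2T+n.$$

*Proof.* Optimality of $x_1$ gives $\theta^{\mathsf T}(x-x_1)+\sum_i(x_i/x_{1,i}-1)=0$ on $\mathcal X$. This proves the first claim, and also $\mathcal D(u,x_1)\le n\ln T+\theta^{\mathsf T}(x_1-u)$.

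Optimality of $x_{\tau+1}$ gives

$$\alpha(\theta+\hat f_\tau)^{\mathsf T}(u-x_{\tau+1})\le\mathcal D(u,x_\tau)-\mathcal D(u,x_{\tau+1})-\mathcal D(x_{\tau+1},x_\tau).$$

For $|b|\le1/2$ and $z>0$, we have $b(z-1)-(z-1-\ln z)\le-b-\ln(1-b)\le b^2$. Hence

$$\alpha\hat f_\tau^{\mathsf T}(x_{\tau+1}-x_\tau)-\mathcal D(x_{\tau+1},x_\tau)\le\alpha^2G^2.$$

Add the two inequalities, sum over $\tau$, and use $\theta^{\mathsf T}(x_{T+1}-x_1)\le n$. ∎

In both theorems, Theorem 2(c) allows $G=33mr^2$. Take $\alpha=G^{-1}\sqrt{n\ln T/T}$, which is admissible when $T\ge4n\ln T$.

**Proof of Theorem 3.** Let $x^\star$ be the occupancy of a policy attaining $\mathrm{OPT}=\max_\nu\mathbb E_\nu[L+F]$. Since $0\le F\le1$, we have $L^{\mathsf T}(x_1-x^\star)\le1$. The bound of Lemma 4 is therefore $O(G\sqrt{nT\ln T})$, whatever $L$ is.

We also have $\mathrm{OPT}\le L^{\mathsf T}x_1+n+1$. With Theorem 2(a) and $\ell_\tau\ge0$, this gives $(L+\ell_\tau)^{\mathsf T}u\ge\mathrm{OPT}-(n+1)/T$. By Theorem 2(b),

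$$(L+\ell_\tau)^{\mathsf T}x_\tau\le\mathbb E_{\pi_\tau}[L+\kappa F]+\varepsilon.$$

Take expectations in Lemma 4, divide by $T$, and choose $T=\mathrm{poly}(n/\varepsilon)$. ∎

**Proof of Theorem 4.** Each episode contributes at most $2m+1$, so the claim is trivial when $T<4n\ln T$. Otherwise, apply Lemma 4 with $x^\star=x^\nu$. Given the past and $\pi_\tau$, the mean of $\hat f_\tau$ is $L_\tau+\ell_\tau$. Theorem 2 gives

$$(L_\tau+\ell_\tau)^{\mathsf T}u\ge\mathbb E_\nu[L_\tau+F_\tau]-\frac{2m+1}{T},\qquad(L_\tau+\ell_\tau)^{\mathsf T}x_\tau\le\mathbb E_{\pi_\tau}[L_\tau+\kappa F_\tau]+\varepsilon.$$

Summing and taking expectations completes the proof. ∎

## G. Proof of Theorem 5

Let $p(v)$ be the largest probability with which a policy visits $v$. It is computed by dynamic programming. Assume $F\ne0$, and rescale it so that $\max_ip(s(i))F(\{i\})=1$. Then $\mathrm{OPT}=\max_\nu\mathbb E_\nu F$ lies in $[1,n]$. The function $F$ may now exceed $1$, and we use Theorem 2 with its bounds scaled accordingly.

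**Bands.** Let $N=n^C$ for a large absolute constant $C$. A nonterminal state has *level* $j$ if $N^{-j-1}<p(v)\le N^{-j}$. Choose a residue class modulo $3$ uniformly at random. For each integer $j$ in that class, *band $j$* consists of levels $j-1,j,j+1$. At most $n$ bands are nonempty.

The arms at level $j$ are the *useful* arms of band $j$. Let $F_j(B)$ be the value under $F$ of the useful arms of band $j$ in $B$. Each of them has $F(\{i\})\le N^{j+1}$, so $F_j\le nN^{j+1}$.

An *excursion* is a maximal run of consecutive steps inside one band. Its value is $F_j$ of its arms. Let $\Sigma(\nu)$ be the expected total value of all excursions under $\nu$. By subadditivity, an optimal policy $\nu^\star$ satisfies $\Sigma(\nu^\star)\ge\mathrm{OPT}/3$ on average over the residue class.

Conversely, every policy satisfies

$$\mathbb E_\nu F\ge(1-n/N)\,\Sigma(\nu)-n^3/N. \tag{7}$$

To see this, discard excursions in two stages.

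1. If the episode visits a level at least $j+2$, discard all its excursions in band $j$. This has probability at most $nN^{-j-2}$, and loses value at most $nN^{j+1}$. The expected loss over all bands is at most $n^3/N$.
2. Discard a remaining excursion in band $j$ if a useful arm of that band is played later. Such an excursion exits to a state $u$ with $p(u)>N^{1-j}$. From $u$, a state $v$ of level $j$ is reached with probability at most $p(v)/p(u)\le1/N$, whatever the past. The expected loss is thus at most $(n/N)\Sigma(\nu)$.

At most one excursion of positive value survives, which proves (7).

**One MDP per band.** Under any policy, the expected number of entries into band $j$ is at most $\Theta_j/2$, where $\Theta_j=2nN^{1-j}$.

Build an MDP from band $j$ as follows. Add a start state with one arm for each possible entry state, and one *skip* arm. Send the skip arm, and all transitions that leave the band, to a terminal state. Pad with separate deterministic chains to keep the layers aligned. The result has $\mathrm{poly}(n)$ arms.

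Given a policy $\nu$, divide the probability of each possible excursion in band $j$ by $\Theta_j$, and give the remaining probability to the skip arm. This law respects the transition probabilities, so it is the law of a policy in the new MDP. Its occupancy $x^{(j)}$ is an affine function of $x=x^\nu$, and it is positive when $x$ is. Each of its coordinates is a nonnegative combination of those of $x$, except on the skip chain. There it is one minus such a combination, and it is at least $1/2$.

**Rounding.** Given a positive $x\in\mathcal X$, round each $x^{(j)}$ to a policy $\pi_j$ by Theorem 2. Define $\pi$ in the original MDP as follows. Whenever it enters band $j$ at a state $v$, it runs a fresh copy of $\pi_j$, conditioned on the entry arm of $v$, until it leaves the band. By induction on layers, $\pi$ has occupancy $x$, and $\Sigma(\pi)=\sum_j\Theta_j\mathbb E_{\pi_j}F_j$.

Simulate one episode of each $\pi_j$ to obtain $\hat\ell_j$. Define the affine function

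$$\hat\Lambda(u)=\sum_j\Theta_j\,\hat\ell_j^{\mathsf T}u^{(j)},$$

which is nonnegative on $\mathcal X$, and let $\Lambda$ be its mean. Since $\Theta_jF_j\le2n^2N^2$, Theorem 2 gives

$$\Sigma(\nu)\le\Lambda(x^\nu)\ \text{ for all }\nu,\qquad\Lambda(x)\le\kappa\,\Sigma(\pi)+2\varepsilon n^3N^2,\qquad\hat\Lambda(x)\le\mathrm{poly}(N).$$

By the form of the coordinates of $x^{(j)}$, the gradient $\hat f$ of $\hat\Lambda$ satisfies $\sum_ix_i|\hat f_i|\le\hat\Lambda(x)$.

**Optimization.** Run Algorithm 3 with $\theta=0$, this rounding, and this gradient. Return a uniformly random one of its policies. Take $1/\varepsilon$ and $T$ to be sufficiently large polynomials in $N$, so that $\kappa=O(\log^{13/2}N)$. Lemma 4 with $x^\star=x^{\nu^\star}$ gives

$$\kappa\,\mathbb E\,\Sigma(\pi)\ge\mathrm{OPT}/3-1/6\ge\mathrm{OPT}/6.$$

For $C$ large enough, $n/N\le1/2$ and $n^3/N\le1/(24\kappa)$. By (7), the output has expected value at least $\mathrm{OPT}/(24\kappa)$. ∎
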